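# Label reversals in the classification problem: an exact series test

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Unclassified observations, mixture models, class labels, upcrossings, posterior oscillation.

*AMS subject classifications:* 62H30, 62F15, 62F12, 60F15.

## ABSTRACT

A Bayes classifier trained on unclassified observations can exchange its class labels forever. We determine how often, for smooth equal-weight mixtures on a compact parameter space that are identifiable up to labels and have nonsingular information. Let $R_n$ count the label reversals in the first $n$ observations. For every prior, $\sum R_n^2/n^2<\infty$ almost surely at Lebesgue-almost every true parameter in its support. Conversely, for every positive nondecreasing sequence with $\sum a_n^2/n^2<\infty$, one discrete prior of full support gives $R_n/a_n\to\infty$ almost surely at almost every true parameter. A prior with an infinitely differentiable density does the same outside a set of arbitrarily small measure.

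## RÉSUMÉ

Nous étudions le nombre $R_n$ d'inversions des étiquettes au cours de $n$ observations non classifiées, dans un mélange régulier à poids égaux et à espace paramétrique compact. Pour toute loi a priori, $\sum R_n^2/n^2$ converge presque sûrement en presque tout point de son support. Réciproquement, si une suite positive croissante vérifie $\sum a_n^2/n^2<\infty$, une même loi a priori donne $R_n/a_n\to\infty$ presque sûrement pour presque tout paramètre.

## 1. INTRODUCTION

Suppose that objects are to be assigned to $K$ equally likely classes, and that the class distributions are learned from unclassified observations. The likelihood is unchanged when the classes are renamed. The data can therefore locate the $K$ distributions, but the prior decides which name goes with which. Cooley and MacEachern (1999) show, under regularity conditions, that the posterior probabilities of the labellings converge if the prior has an atom, or a positive continuous density, at some permutation of the truth. They also give a prior for which convergence fails. That prior is discrete and is built around one true value. It favours the opposite labelling each time the sample size is quadrupled, so it oscillates on a logarithmic time scale.

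Other work on oscillating posteriors concerns different settings. Berk (1966) obtains oscillation from an incorrect model, and Freedman (1965) from an infinite-dimensional one. If the parameter is drawn from the prior, posterior probabilities are martingales and cross a fixed interval only finitely often (Doob 1953, Dubins 1962). Leike and Hutter (2014) give a summability criterion for martingale oscillations of shrinking size. At a fixed true parameter the martingale property is lost, and Hart and Rinott (2022) show that even an expected posterior probability can rise and fall many times.

In this paper we find how far the example of Cooley and MacEachern can be pushed. Under the conditions of Section 2, one prior can make the posterior swing between near certainty in different labellings at almost every true parameter. For a positive nondecreasing sequence $a_n$, a prior of full support can sustain $a_n$ such swings by time $n$, almost everywhere, if and only if

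$$\sum_{n\ge1}a_n^2/n^2<\infty. \tag{1}$$

For example, the rate $\sqrt n/(\log n)^p$ can be sustained exactly when $p>\frac12$.

Section 2 states the results, Section 3 builds the prior, and Section 4 draws the consequences for elicitation. The proofs are in the Appendix.

## 2. NOTATION AND THEORETICAL RESULTS

Let $K\ge2$, let $\Theta\subset\mathbb R^q$ be compact and convex with nonempty interior, and put $\Omega=\Theta^K$. At $\theta=(\eta_1,\dots,\eta_K)$ an observation has density

$$f(x|\theta)=\frac1K\sum_{i=1}^K g(x|\eta_i).$$

The observations $X_1,X_2,\dots$ are independent with density $f(\cdot|\theta_0)$. Expectations $\mathcal E$ and the words "almost surely" refer to their law, while "almost every" refers to Lebesgue measure on $\Omega$. A permutation $\sigma$ acts on $\Omega$ by reordering the components, and $\Theta_0$ is the set of all $\sigma\theta_0$. Call $\theta_0$ *regular* if it is an interior point with distinct components. Almost every point is regular.

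We assume the following throughout.

(C1) The density $g(x|\eta)$ is positive, measurable in $x$, and $C^2$ in $\eta$ near $\Theta$. On $\Omega$, the gradient and Hessian of $\log f(x|\theta)$ have norms at most $B(x)$, where $\sup_{\theta_0}\mathcal E B(X_1)^4<\infty$.

(C2) The divergence $\kappa(\theta_0,\theta)=\mathcal E\log\{f(X_1|\theta_0)/f(X_1|\theta)\}$ extends to a $C^2$ function near $\Omega\times\Omega$.

(C3) For regular $\theta_0$, the function $\kappa(\theta_0,\cdot)$ vanishes only on $\Theta_0$ and has a positive definite Hessian at $\theta_0$.

The Appendix checks these conditions for multivariate normal classes with unknown means and positive definite covariances.

Let $\Pi$ be the prior, $\Pi_n$ the posterior after $n$ observations, and $\Pi_nh=\int h\,d\Pi_n$. For bounded measurable $h$ and $\alpha<\beta$, let $U_n(h;\alpha,\beta)$ count the upcrossings of $\Pi_0h,\dots,\Pi_nh$, that is, its passages from at most $\alpha$ to at least $\beta$.

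Write $\mathcal N_\epsilon(\theta)$ for the closed ball of radius $\epsilon$ about $\theta$. For regular $\theta_0$, take $0<\delta<\frac12$ and any $\epsilon>0$ for which the $K!$ balls $\mathcal N_\epsilon(\sigma\theta_0)$ are disjoint. The number of *label reversals* is

$$R_n=U_n\big(1_{\mathcal N_\epsilon(\theta_0)};\ \delta,\ 1-\delta\big).$$

Each reversal takes the probability of the correct labelling from at most $\delta$ to at least $1-\delta$. Every statement about $R_n$ below holds for all such $\epsilon$ and $\delta$, and the priors do not depend on them.

The upper bound rests on an estimate of how much the posterior fits sampling noise. Put

$$L_n(\theta)=\sum_{i=1}^n\log\frac{f(X_i|\theta)}{f(X_i|\theta_0)},\qquad \xi_n(\theta)=\frac{L_n(\theta)}n+\kappa(\theta_0,\theta),\qquad \gamma_n=\mathcal E\,\Pi_n\xi_n.$$

Standard bounds give $0\le\gamma_n\le Cn^{-1/2}$. At most parameter values a power of $n$ can be gained, whatever the prior.

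**LEMMA 1.** *For every prior and almost every $\theta_0$ in its support, $\sum_{m=1}^n\gamma_m=O(n^{2/5})$.*

**RESULT 1.** *For every prior, almost every $\theta_0$ in its support has the following property. For each bounded measurable $h$ and each $\alpha<\beta$,*

$$\sum_{n\ge1}U_n(h;\alpha,\beta)^2/n^2<\infty\qquad\text{almost surely.}$$

*In particular, $\sum R_n^2/n^2<\infty$ and $R_n=o(\sqrt n)$ almost surely.*

The next result shows that every rate allowed by Result 1 can be exceeded.

**RESULT 2.** *Let $a_n$ be positive and nondecreasing and satisfy (1). There is a discrete prior with support $\Omega$ such that, for almost every $\theta_0$,*

$$R_n/a_n\longrightarrow\infty\qquad\text{almost surely.} \tag{2}$$

Together these give the series test. If (1) fails, then under any prior of full support, at almost every $\theta_0$, we have $\liminf R_n/a_n=0$ almost surely.

The reversals affect the classification rule itself. In Result 2 the posterior cycles through all $K!$ labellings. Fix any $x$ at which one true class density is strictly largest. In each sufficiently late cycle, the Bayes rule assigns a new object with predictor $x$ to every one of the $K$ classes.

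The convergence theorem of Cooley and MacEachern for continuous densities assumes positivity somewhere on $\Theta_0$. Smoothness and full support cannot replace that assumption.

**RESULT 3.** *Let $a_n$ be as in Result 2, and let $\omega>0$. There is a prior with support $\Omega$ and a $C^\infty$ density for which (2) holds at all $\theta_0$ outside a set of measure less than $\omega$.*

This exceptional set cannot be null. By martingale convergence, the labelling probabilities converge at $\Pi$-almost every $\theta_0$, and here such points have positive Lebesgue measure. The exceptional set in Result 1 is also needed.

**RESULT 4.** *For each regular $\theta_0$ there is a discrete prior with support $\Omega$ for which $\sum R_n^2/n^2=\infty$ almost surely at $\theta_0$.*

## 3. CONSTRUCTION OF THE PRIOR

The prior is a mixture of *ladders*. A ladder is a row of atoms on a short segment, with weights that decrease away from its centre. As data accumulate, the posterior moves along the row in the direction of better fit. We permute the components of each atom, which changes its labelling but not its likelihood.

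A rough calculation explains (1). Suppose that the posterior passes $b$ atoms while the sample size goes from $n$ to $2n$. The log likelihood ratio of adjacent atoms must then change by a constant in $n/b$ observations. Their spacing must be of order $b/n$, so this doubling uses a length of order $b^2/n$. The total length is finite under (1).

The construction has three stages. Write $a(n)=a_n$. Replacing $a_n$ by $\max(a_n,n^{1/4})$, we assume $a_n\ge n^{1/4}$. Fix a unit vector $v\in\mathbb R^{Kq}$. Fix also a sequence $\sigma_0,\sigma_1,\dots$ of period $K!$ that lists all permutations, with $\sigma_0$ the identity. Choose $0<\lambda_k\le4^{-k}$ so small that

$$\Omega_k=\{z:\mathcal N_{2\lambda_k}(z)\subset\Omega\}$$

has at least half the volume of $\Omega$. For Result 3, require also that $K!\sum_k\operatorname{vol}\mathcal N_{2\lambda_k}(0)<\omega$.

*First stage: the ladders.* We define the $k$th ladder about a centre $z_k\in\Omega_k$, suppressing $k$ in most of the notation. Let $b_j=\lceil k\,a(2^{j+2k})\rceil$. By (1) and monotonicity, $\sum_j b_j^22^{-j}<\infty$. Choose $j_k\ge1$ with

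$$k\sum_{j\ge j_k}b_j^22^{-j}\le\lambda_k. \tag{3}$$

For each $j\ge j_k$, divide $[2^j,2^{j+1})$ into $b_j$ equal intervals. List all the left endpoints as $t_0<t_1<\cdots$, and set

$$d_i=t_{i+1}-t_i,\qquad \Delta_i=\frac k{d_i},\qquad u_i=\sum_{l<i}\Delta_l,\qquad \pi_i=\exp\Big(-\sum_{l<i}t_l\Delta_l\Big).$$

Then

$$\sum_i\Delta_i\le\lambda_k,\qquad t_i/d_i\ge k,\qquad t_i\Delta_i\ge k. \tag{4}$$

The ladder is the probability measure

$$G_k\propto\sum_{i\in\mathbb Z}\pi_{|i|}\,\nu_i.$$

For Result 2, $\nu_i$ is the point mass at $\sigma_{|i|}\{z_k+\operatorname{sgn}(i)u_{|i|}v\}$. For Result 3, it is a fixed radial $C^\infty$ bump, rescaled to the ball of radius $t_{|i|}^{-2}$ about that point.

In the second case $G_k$ has a $C^\infty$ density. Indeed, $\pi_i\le e^{-i}$, and $b_j\ge2^{j/4}$ gives $t_i=O(i^4)$, so the series converges uniformly with all its derivatives. In both cases the support $S_k$ of $G_k$ lies in $\bigcup_\sigma\mathcal N_{2\lambda_k}(\sigma z_k)$. The set

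$$S^*=\bigcup_{k,\sigma}\sigma S_k$$

is countable in the first case and has measure less than $\omega$ in the second.

*Second stage: the centres.* Let $\kappa_k^*=\min_{\theta\in S_k}\kappa(\theta_0,\theta)$. Ladders near the truth must lie on a slope of the divergence, and must not tie with one another.

**LEMMA 2.** *There is a dense sequence of centres $z_k\in\Omega_k$ with the following property. For almost every $\theta_0$ there is $\kappa_0>0$ such that, for all large $k$ with $\kappa_k^*\le\kappa_0$,*

$$|v\cdot\nabla_\theta\kappa(\theta_0,z_k)|\ge2^{-k},\qquad |\kappa_k^*-\kappa_l^*|\ge2^{-k}\quad(l<k). \tag{5}$$

*Third stage: the weights.* Fix these centres. Starting from $T_0=W_0=0$, choose $T_m>T_{m-1}$ so large that

$$T_m\ge\max\{2^{10m},\ 2^{j_m+m},\ 4^mW_{m-1}\}, \tag{6}$$

$$G_k\{\mathcal N_{4^{-m}}(\theta)\}\ge\exp(-4^{-m}T_m)\qquad(k\le m,\ \theta\in S_k). \tag{7}$$

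Compactness of the supports makes (7) possible. Then choose $W_m\ge mT_m$. For Result 3, take $W_m$ also so large that the density of $e^{-W_m}G_m$ has $C^m$ norm at most $2^{-m}$. The prior is

$$\Pi\propto\sum_{k\ge1}e^{-W_k}G_k.$$

It has support $\Omega$, and it is discrete or has a $C^\infty$ density as required.

In the next two lemmas, $\theta_0$ is a regular point outside $S^*$ at which the conclusion of Lemma 2 holds. Limits are taken as $N\to\infty$.

**LEMMA 3.** *Almost surely, for each large integer $N$ there are $k=k(N)$ and $M\in\{N,32N\}$ such that the posterior weight of $G_k$ is $1-o(1)$, uniformly for $M\le n\le8M$. Moreover $T_k\le N$, $k\to\infty$ and $\kappa_k^*\to0$.*

**LEMMA 4.** *Almost surely, for each large $N$ and $k=k(N)$, there are at least $k\,a(512N)/3$ consecutive indices $i\ge0$, with strictly increasing times $n_i\le256N$, such that*

$$\Pi_{n_i}\{\mathcal N_{2\lambda_k}(\sigma_iz_k)\}=1-o(1)\qquad\text{uniformly in }i.$$

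## 4. CONCLUSION

Unstable labelling does not require a prior tailored to the truth. Under (C1)–(C3), one prior produces it almost everywhere, and (1) describes exactly the rates that a prior of full support can sustain almost everywhere. Our priors are designed for this purpose and are not likely outcomes of an elicitation.

They do show what a bound on prior odds can achieve by itself. Cooley and MacEachern restrict these odds to $(0.01,100)$ over a plausible region. Let $K=2$, let $\Pi'$ be the mirror image of our prior, and consider $(r\Pi+\Pi')/(r+1)$ with $r>1$. Its odds between any set of positive mass and the mirror image of that set lie in $[1/r,r]$. By symmetry of the likelihood, its posterior is $(r\Pi_n+\Pi_n')/(r+1)$. The posterior odds therefore swing between nearly $1/r$ and nearly $r$ at the rate in (2). A bound on the odds limits the size of the swings but leaves the series test unchanged.

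## APPENDIX

We write $y$ for $\theta_0$ and $\kappa(\theta)$ for $\kappa(y,\theta)$. The positive constants $c,C$ may change from line to line, and may depend on $y$ unless we say otherwise.

*Preliminary bounds.* Let $\zeta_n=\sup_\Omega(|\xi_n|+|\nabla\xi_n|)$. We use Theorem 2.14.1 of van der Vaart and Wellner (1996): for a measurable class with envelope $B$, the $L^4$ norm of the supremum of the empirical process is at most a constant times the uniform entropy integral times $\|B\|_4$. Each coordinate of $\nabla\log f(x|\theta)$ has envelope $B$ and is $B(x)$-Lipschitz on $\Omega$, so its uniform covering numbers are polynomial. Since also $\xi_n(y)=0$,

$$\mathcal E\zeta_n^4\le Cn^{-2}\qquad\text{uniformly in }y. \tag{8}$$

By the Borel–Cantelli lemma and the strong law, almost surely for all large $n$,

$$\zeta_n\le n^{-1/5},\qquad B(X_n)\le n^{1/4},\qquad \sum_{i\le n}B(X_i)\le Cn. \tag{9}$$

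Define nonrandom probability measures $Q_t\propto e^{-t\kappa}\Pi$. The function $\psi(t)=Q_t\kappa$ is bounded and nonincreasing. Write $\mathrm{KL}$ for relative entropy. Since $\Pi_n\propto e^{n\xi_n}Q_n$,

$$\mathrm{KL}(\Pi_n\|Q_n)+\mathrm{KL}(Q_n\|\Pi_n)=n(\Pi_n\xi_n-Q_n\xi_n).$$

As $\mathcal EQ_n\xi_n=0$, we have, uniformly in $y$,

$$0\le\mathcal E\,\mathrm{KL}(\Pi_n\|Q_n)\le n\gamma_n\le C\sqrt n. \tag{10}$$

The link between overfitting and symmetrized entropy, used here and in (14), is known; see Aminian *et al.* (2021).

Recall the entropy inequality

$$P\phi\le\mathrm{KL}(P\|Q)+\log Qe^\phi. \tag{11}$$

Put $\bar\kappa_n=\mathcal E\Pi_n\kappa$. Apply (11) to $\Pi_n$ and $Q_n$ with $\phi=n\kappa/2$ and with $\phi=-n\kappa$. The logarithmic terms are $\int_{n/2}^n\psi$ and $-\int_n^{2n}\psi$, so

$$\psi(2n)-\gamma_n\le\bar\kappa_n\le\psi(n/2)+2\gamma_n. \tag{12}$$

*Proof of Lemma 1.* We use a quantitative form of the argument by which differentiability almost everywhere gives unique minimizers in optimal transport (Gangbo and McCann 1996).

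Fix a regular point $y_0$, and let $\tau_y(\theta)=\nabla_y\kappa(y,\theta)$. Differentiate the identity $\nabla_\theta\kappa(y,\theta)|_{\theta=y}=0$ in $y$. This shows that the $\theta$-Jacobian of $\tau$ at $(y_0,y_0)$ is minus the Hessian in (C3). Hence there is an open ball $O$ of regular points about $y_0$ with

$$|\tau_y(\theta)-\tau_y(\theta')|\ge c|\theta-\theta'|\qquad(y,\theta,\theta'\in O).$$

Let $H\subset O$ be a closed cube centred at $y_0$. Countably many such cubes cover the regular points, so it suffices to treat $y\in H$.

Let $F=\Omega\setminus\bigcup_\sigma\sigma O$. Both $\xi_n$ and $\tau_y$ are invariant under permutations of $\theta$. Thus for all $\theta,\theta'\in\Omega$,

$$|\xi_n(\theta)-\xi_n(\theta')|\le C\zeta_n\{|\tau_y(\theta)-\tau_y(\theta')|+1_F(\theta)+1_F(\theta')\}.$$

Integrate against $\Pi_n\otimes Q_n$ and take expectations. The expression in braces is bounded, so (8) and the Cauchy–Schwarz inequality give

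$$\gamma_n\le Cn^{-1/2}\{\rho_n+\mathcal E\Pi_n(F)+Q_n(F)\}^{1/2}, \tag{13}$$

where $\rho_n=\mathcal E\iint|\tau_y(\theta)-\tau_y(\theta')|\,\Pi_n(d\theta)\,Q_n(d\theta')$.

If $y$ is in the support of $\Pi$, then (C3) gives $Q_n(F)\le e^{-cn}$ for large $n$. Also $\Pi_n\le e^{2n\zeta_n}Q_n$. Therefore $\mathcal E\Pi_n(F)\le e^{-cn/2}+P(\zeta_n>c/4)=O(n^{-2})$.

We next bound $\rho_n$, with constants uniform over $H$. The function

$$\Phi_n(y)=\frac1n\log\int e^{-n\kappa(y,\theta)}\,\Pi(d\theta)$$

is Lipschitz, uniformly in $n$. Let $e$ be a coordinate vector, $r=n^{-1/4}$, and $\phi(\theta)=nr\,e\cdot\tau_y(\theta)$. For large $n$, Taylor expansion in $y$ gives

$$\log Q_n\exp(\mp\phi)\le n\{\Phi_n(y\pm re)-\Phi_n(y)\}+Cnr^2.$$

Apply (11) to $\Pi_n\otimes Q_n$, $Q_n\otimes Q_n$ and $|\phi(\theta)-\phi(\theta')|$. Use $\exp|t|\le\exp t+\exp(-t)$ and (10), and divide by $nr$. Summing over $e$ yields

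$$\rho_n\le\bar\rho_n(y):=Cr+\frac1r\sum_e\{\Phi_n(y+re)+\Phi_n(y-re)-2\Phi_n(y)\}.$$

When a second difference is integrated over $H$, everything cancels except first differences on two slabs of width $r$. Its integral is thus $O(r^2)$, and $\int_H\bar\rho_n\le Cn^{-1/4}$.

It follows that $\int_H\bar\rho_n^{1/2}\le Cn^{-1/8}$. Since $\frac25+\frac12+\frac18>1$, (13) gives $\sum_n n^{-2/5}\gamma_n<\infty$ for almost every $y\in H$ in the support. This implies the lemma. □

*Proof of Result 1.* Fix $y$ at which Lemma 1 holds, and rescale so that $0\le h\le1$. Let $\mathcal E_m$ denote expectation given $X_1,\dots,X_m$. For $s\ge1$ put $\Lambda=L_{m+s}-L_m$ and

$$J_{m,s}=\Pi_{m+s}\Lambda-\Pi_m\Lambda=\mathrm{KL}(\Pi_{m+s}\|\Pi_m)+\mathrm{KL}(\Pi_m\|\Pi_{m+s}).$$

Independence gives $\mathcal E\Pi_m\Lambda=-s\bar\kappa_m$. Exchangeability gives $\mathcal E\Pi_{m+s}\Lambda=\frac s{m+s}\mathcal E\Pi_{m+s}L_{m+s}$. Hence

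$$\mathcal EJ_{m,s}=s(\gamma_{m+s}+\bar\kappa_m-\bar\kappa_{m+s}). \tag{14}$$

In particular, $\sum_{m<n}\mathcal EJ_{m,1}=O(n^{2/5})$.

First take $s=1$. For $0\le u\le1$ let $P_u\propto e^{u\Lambda}\Pi_m$ and $p(u)=P_uh$. Then

$$p'(u)=\operatorname{Cov}_{P_u}(h,\Lambda),\qquad p''(u)=P_u\{(h-p(u))(\Lambda-P_u\Lambda)^2\}.$$

Both $p'(u)^2$ and $|p''(u)|$ are at most $\operatorname{Var}_{P_u}\Lambda$, whose integral over $[0,1]$ is $J_{m,1}$. So $I_m=\Pi_{m+1}h-\Pi_mh$ satisfies $I_m^2\le J_{m,1}$ and

$$\mathcal E_mI_m\le-\operatorname{Cov}_{\Pi_m}(h,\kappa)+\mathcal E_mJ_{m,1}\le D_m+\mathcal E_mJ_{m,1},$$

where $D_m=\Pi_m\{(\Pi_m\kappa-\kappa)^+\}$.

Doob's pathwise upcrossing inequality supplies $\chi_m\in\{0,1\}$, determined by $X_1,\dots,X_m$, with

$$(\beta-\alpha)U_n\le1+\sum_{m<n}\chi_mI_m.$$

The martingale $\sum_{m<n}\chi_m(I_m-\mathcal E_mI_m)$ has second moment at most $\sum_{m<n}\mathcal EJ_{m,1}$. Consequently

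$$(\beta-\alpha)U_n\le\sum_{m=1}^{n-1}D_m+Y_n,\qquad Y_n\ge0,\quad \mathcal EY_n=O(n^{2/5}). \tag{15}$$

To bound the drift terms, let $N=2^j$ and $s=\lfloor N^{9/20}\rfloor$. For $N\le m<2N$ put

$$V_m=\log\Pi_m\exp\{s(\Pi_m\kappa-\kappa)\}\ge0,\qquad Z_j=s^{-2}\sum_{m=N}^{2N-1}V_m.$$

The quantity $\mathrm{KL}(\Pi_m\|\Pi_{m+s})=\log\Pi_me^\Lambda-\Pi_m\Lambda$ is convex in $\Lambda$, and $\mathcal E_m\Lambda=-s\kappa$. Jensen's inequality gives $V_m\le\mathcal E_mJ_{m,s}$. Now sum (14), and use (10), (12) and Lemma 1:

$$\begin{aligned}\mathcal EZ_j&\le\frac1s\sum_{m\le3N}\gamma_m+\frac1s\sum_{i=0}^{s-1}(\bar\kappa_{N+i}-\bar\kappa_{2N+i})\\&\le CN^{-1/20}+\psi(N/2)-\psi(8N).\end{aligned}$$

The terms in $\psi$ telescope over $j$. Thus $\sum_jZ_j<\infty$ almost surely.

If a variable $A$ has mean zero, $V=\log\mathcal Ee^A$ and $\mu=\mathcal EA^+$, then $\mu\le2(\sqrt V+V)$. To see this, note that $e^t-1-t$ is convex, nonnegative and zero at $0$, so that $e^\mu-1-\mu\le e^V-1$. For $V\le1$ this gives $\mu^2/2\le2V$. For $V>1$ it gives $\mu\le V+\log2$, because $e^\mu\ge2\mu$.

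Apply this under $\Pi_m$ to obtain $sD_m\le2(\sqrt{V_m}+V_m)$. By the Cauchy–Schwarz inequality and $s\le\sqrt N$,

$$\sum_{m=N}^{2N-1}D_m\le2\sqrt N\,(Z_j^{1/2}+Z_j).$$

Therefore (15) yields

$$(\beta-\alpha)2^{-i/2}U_{2^i}\le2^{-i/2}Y_{2^i}+2\sum_{0\le j<i}2^{-(i-j)/2}(Z_j^{1/2}+Z_j).$$

The first term is almost surely summable in $i$. The second is the convolution of a summable sequence with a square-summable one. Hence $\sum_i2^{-i}U_{2^i}^2<\infty$ almost surely. Both assertions follow because $U_n$ is nondecreasing. □

*Proof of Lemma 2.* Draw the $z_k$ independently and uniformly from the sets $\Omega_k$. They are almost surely dense, and their densities are uniformly bounded.

Fix a regular $y$. Choose an open ball $O$ about $y$ on which the Hessian of $\kappa$ is at least $c$ times the identity. By symmetry the same holds on $O^*=\bigcup_\sigma\sigma O$. Choose $\kappa_0>0$ with $\{\kappa\le2\kappa_0\}\subset O^*$. We have $|\kappa_k^*-\kappa(z_k)|\le C4^{-k}$, so for large $k$ the inequality $\kappa_k^*\le\kappa_0$ forces $z_k\in O^*$.

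Write $\partial_v$ for the derivative along $v$. Strong convexity on each line parallel to $v$ gives, for all real $t$ and all $r>0$,

$$\operatorname{vol}\{z\in O^*:|\partial_v\kappa(z)|\le r\}\le Cr,\qquad \operatorname{vol}\{z\in O^*:|\kappa(z)-t|\le r\}\le C\sqrt r.$$

Given $z_1,\dots,z_{k-1}$, the probability that $z_k\in O^*$ and (5) fails is therefore at most $Ck2^{-k/2}$. By the Borel–Cantelli lemma, the conclusion holds at $y$ for almost all sequences of centres. Since $\kappa_k^*$ is continuous in $(y,z_k)$, Fubini's theorem supplies one dense sequence that works for almost every $y$. □

*Proof of Lemma 3.* Fix a sample path satisfying (9). Define $m$ by $T_m\le N<T_{m+1}$, and consider $N\le n\le256N$. The posterior weight of $G_l$ is proportional to $\exp A_l(n)$, where

$$A_l(n)=-W_l+\log\int e^{L_n}dG_l.$$

By (6) and (9), $\zeta_n\le4^{-m}$. With (7) and the Lipschitz property of $\kappa$, this gives

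$$A_l(n)=-W_l-n\kappa_l^*+O(n4^{-m})\qquad\text{uniformly in }l\le m. \tag{16}$$

For $l<m$, (6) lets us absorb $W_l$ into the error.

Let $p$ minimize $\kappa_l^*$ over $l<m$. Every $\kappa_l^*$ is positive because $y\notin S^*$, and their infimum is zero because the centres are dense. Hence $p\to\infty$ and $\kappa_p^*\to0$.

For large $N$ we have $|\kappa_l^*-\kappa_p^*|\ge2^{-m}$ whenever $l\le m$ and $l\ne p$. This is immediate if $\kappa_l^*>\kappa_0$, and otherwise follows from (5) at the index $\max(l,p)$. By (16), the other ladders with $l<m$ have total weight at most $m\exp(-N2^{-m-1})=o(1)$ relative to $G_p$. The ladders with $l>m$ are also negligible, since $A_p(n)\ge-CN$ and

$$\sum_{l>m}e^{A_l(n)}\le2\exp\{-(m+1)N+n\}.$$

It remains to compare $G_m$ with $G_p$. Put $w=\kappa_p^*-\kappa_m^*$, so that $|w|\ge2^{-m}$ and

$$A_m(n)-A_p(n)=-W_m+nw\{1+o(1)\}.$$

If $16Nw\le W_m$, this tends to $-\infty$ uniformly on $[N,8N]$, and we take $k=p$ and $M=N$. Otherwise $w>0$, and it tends to $+\infty$ uniformly on $[32N,256N]$. We then take $k=m$ and $M=32N$. In both cases $p\le k\le m$ and $\kappa_k^*\le\kappa_p^*$. □

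*Proof of Lemma 4.* Keep the same sample path, take $k$ and $M$ from Lemma 3, and let $M\le n\le8M$. All error terms below are uniform in $n$ and in the indices. Replacing $v$ by $-v$ leaves the ladder unchanged, so by (5) we may assume

$$\varrho:=-\partial_v\kappa(z_k)\ge2^{-k}.$$

For $l\ge0$ let $H_n(l)=\partial_vL_n(z_k+u_lv)$. Since $u_l\le4^{-k}$ and $\zeta_n\le4^{-k}$, we have $H_n(l)=\varrho n\{1+o(1)\}$. Define

$$s_n(l)=\frac1{\Delta_l}\log\frac{\int e^{L_n}d\nu_{l+1}}{\int e^{L_n}d\nu_l}.$$

The function $L_n$ is invariant under permutations, and by (9) its first two derivatives are $O(n)$. In the smooth case, (4) shows that both bumps have radius at most $\Delta_l^2$. In either case, therefore,

$$s_n(l)=H_n(l)+O(n\Delta_l)=\varrho n\{1+o(1)\}. \tag{17}$$

Let $P_n(l)$ be the posterior weight of $\nu_l$ within $G_k$. The definition of $\pi_l$ gives

$$\log\frac{P_n(l+1)}{P_n(l)}=k\,\frac{s_n(l)-t_l}{d_l}\qquad(l\ge0). \tag{18}$$

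On the opposite arm the analogue of $s_n(l)$ is negative, so by (4),

$$P_n(-l-1)\le e^{-k}P_n(-l)\qquad(l\ge0). \tag{19}$$

Choose $j$ with $2\varrho M\le2^j<4\varrho M$. By (6), $j\ge j_k$. Let $d=2^j/b_j$ and $\Delta=k/d$ be the values of $d_l$ and $\Delta_l$ for $t_l\in[2^j,2^{j+1})$. From (3),

$$\frac{n\Delta}d\le n2^{-j}\lambda_k\le2^{2-k}=o(1),\qquad d^2\ge\frac{2^j}{\lambda_k}\ge M. \tag{20}$$

Also $d\le2^j/k=o(2^j)$.

Consider the indices $i$ with $\frac54 2^j\le t_i\le\frac74 2^j$. They are consecutive, and there are at least $b_j/2-1$ of them. Since $2^{j+2k}\ge2^{k+1}N$, this number is at least $k\,a(512N)/3$ for large $N$.

Let $n_i$ be the first $n\ge M$ with $H_n(i)\ge t_i-d/2$. We have $H_M(i)\le\{\frac12+o(1)\}2^j$ and $H_{8M}(i)\ge\{2-o(1)\}2^j$, so $M<n_i\le8M$. By (9) and (20), the overshoot at $n_i$ is at most $(8M)^{1/4}=o(d)$.

Now take $n=n_i$. If $t_l\in[2^j,2^{j+1})$, then $H_n(l)-H_n(i)=O(n\Delta|l-i|)$. So (17) and (20) give

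$$\frac{s_n(l)-t_l}{d_l}=i-l-\tfrac12+o(1)\,(1+|l-i|).$$

This is at least $\frac14$ for $l<i$ and at most $-\frac14$ for $l\ge i$.

The same bounds hold for all other $l\ge0$. Indeed, (17) gives $s_n(l)=t_i\{1+o(1)\}$. Thus $s_n(l)-t_l$ has the required sign and has modulus at least $t_l/10\ge kd_l/10$.

By (18) and (19), the weights fall by a factor of at least $e^{k/4}$ at each step away from $i$ in $\mathbb Z$. Hence $P_{n_i}(i)=1-o(1)$, and Lemma 3 gives the stated concentration.

Finally, $H_n(i+1)-H_n(i)=O(n\Delta)<d$ throughout $[M,8M]$, so $n_{i+1}\ge n_i$. Equality is impossible, because two indices cannot both have weight above $\frac12$. □

*Proof of Results 2 and 3.* Take $y$ as in Lemmas 3 and 4. This excludes a null set in the discrete case and a set of measure less than $\omega$ in the smooth case.

Given $n$, let $N=\lfloor n/256\rfloor$ and $k=k(N)$. Since $\kappa_k^*\to0$ and $k\to\infty$, (C3) puts $z_k$ within $o(1)$ of some $\sigma y$, where $\sigma$ may depend on $N$. At each time $n_i\le n$ of Lemma 4, the posterior therefore has mass $1-o(1)$ within $o(1)$ of $\sigma_i\sigma y$.

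Any $K!$ consecutive indices visit every point of $\Theta_0$. Since $n\le512N$ for large $n$, it follows that for all large $n$,

$$R_n\ge\frac{k\,a_n}{3\,K!}-2.$$

As $k\to\infty$, this proves (2). The remark on the Bayes rule follows as well, since that rule maximizes $\int g(x|\eta_l)\,d\Pi_n$ over $l$ and $g(x|\cdot)$ is continuous. □

*Proof of Result 4.* We first record a fact about a nondegenerate random walk $\Sigma_n$ with mean zero and finite variance. If $U_n$ counts its upcrossings of $[-A,A]$, where $A>0$, then $\sum U_n^2/n^2=\infty$ almost surely.

The steps take both signs. So there is $p$ such that, from any point of $[-A,A]$, an entire upcrossing occurs within $p$ steps with probability at least $c$. We now argue as in Chung and Ornstein (1962). By stopping at the first visit, the expected number of visits of $\Sigma_0,\Sigma_p,\dots,\Sigma_{pn}$ to any interval of length $A$ is at most $\sum_{m=0}^nP(|\Sigma_{pm}|\le A)$. By Chebyshev's inequality, $O(\sqrt n)$ such intervals receive at least $n/2$ expected visits. The sum is therefore at least $c\sqrt n$, and $\mathcal EU_n\ge c\sqrt n$ for large $n$.

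The pathwise upcrossing inequality gives $\mathcal EU_n^2\le Cn$. By the Paley–Zygmund inequality, $\limsup U_n/\sqrt n>0$ with positive probability. The Hewitt–Savage law makes this probability one, and the fact follows because $U_n$ is nondecreasing.

We build the prior in stages from pairs of equally good atoms, a device due to Berk (1966). Fix $\sigma$ other than the identity, and a sequence $\theta_k''$ dense in $\Omega\setminus\Theta_0$. At stage $k\ge3$, choose $s,s'\in(0,1/k)$ so that

$$\theta_k=y+sv,\qquad \theta_k'=\sigma(y-s'v)$$

have the same value of $\kappa$, smaller than its values at $\theta_k''$ and at all earlier atoms. This is possible by continuity. Take $s,s'$ small enough that $\theta_k$ is regular and $\theta_k'$ is not a permutation of it. Add the three atoms $\theta_k,\theta_k',\theta_k''$ with a common positive weight.

Under the normalized finite prior obtained so far, the posterior concentrates almost surely on $\{\theta_k,\theta_k'\}$. Its log odds are $L_n(\theta_k)-L_n(\theta_k')$, which by (C1) and (C3) is a walk of the above kind. Let $R_n^{(k)}$ count the passages of this posterior from mass at least $1-1/k$ on $\theta_k'$ to mass at least $1-1/k$ on $\theta_k$. By the fact above, there is $N_k$ with

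$$P\Big\{\sum_{n\le N_k}\big(R_n^{(k)}/n\big)^2\ge k\Big\}\ge1-2^{-k}.$$

We make the total weight of all later atoms so small that, with probability at least $1-2^{-k}$, they change the posterior by at most $1/k$ in total variation up to time $N_k$. This can be done wherever they lie, since $\sup_\Omega|L_n|\le C\sum_{i\le n}B(X_i)$.

The final prior has support $\Omega$. By the Borel–Cantelli lemma, both events occur for all large $k$. For such $k$ with $1/k<\epsilon$ and $2/k<\delta$, we have $R_n\ge R_n^{(k)}$ for $n\le N_k$. Hence $\sum R_n^2/n^2=\infty$. □

*Verification for normal classes.* Let $\eta$ consist of a mean and a positive definite covariance matrix, ranging over $\Theta$. Condition (C1) holds with $B(x)=C(1+|x|^4)$. Condition (C2) follows by differentiation under the integral, the derivatives being bounded by a polynomial times $e^{-c|x|^2}$.

For (C3), suppose that $\sum_iP_i(x)g(x|\eta_i)\equiv0$ with polynomials $P_i$ and distinct $\eta_i$. For almost every $u$, no two of the quadratics $t\mapsto\log g(tu|\eta_i)$ differ by a constant. Letting $t\to\infty$ shows in turn that each $P_i(tu)$ vanishes identically in $t$. Hence all $P_i$ vanish.

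Constant polynomials give identifiability up to permutation. The derivative of $g(x|\eta)$ in a nonzero parameter direction is $g(x|\eta)$ times a nonzero polynomial. The Fisher information, which is the Hessian in (C3), is therefore positive definite at regular points. □
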